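# Set-Valued Backups in Stochastic Games with P ≥ 2 Players: The Worst-Case Exponent Is (P+1)/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murray and Gordon [1] compute subgame-perfect correlated equilibria of discounted stochastic games by repeatedly backing up convex sets of value vectors. We determine how many backups this takes in the worst case, up to logarithmic factors. Fix the discount factor and the number $P\ge2$ of players, and let rewards lie in $[-1,1]$. In a game with $m$ states, after $O(m\,\epsilon^{-(P+1)/2})$ backups, every stored vector is within $\epsilon$ of the value of a policy whose incentive constraints hold to within $\epsilon$ at every history.

Our main result is a matching lower bound. For small $\epsilon$ and any $m\ge C\log^3(1/\epsilon)$, we construct a game with at most $m$ states, a constant number of actions, and deterministic transitions. After $m\,\epsilon^{-(P+1)/2}/\mathrm{polylog}(1/\epsilon)$ exact backups in this game, the algorithm still stores a vector at *constant* distance from the value of every such policy.

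**Keywords:** Value iteration, lower bounds, correlated equilibrium, subgame perfection.

## 1 INTRODUCTION

Value iteration solves a discounted Markov decision process to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ backups. Murray and Gordon [1] extend it to correlated equilibria of general sum stochastic games. They state that the accuracy of the resulting policies is controlled by the number of backups, however the sets are approximated. But they give no rate, and they leave open whether convergence is geometric.

We ask how good such a guarantee can be. The answer is that the error after $k$ backups is of order $(m/k)^{2/(P+1)}$ in the worst case, up to logarithms, in the range of parameters given in Section 3.

The exponent has a geometric explanation. A curved surface in $\mathbb R^P$ has room for about $\epsilon^{-(P-1)/2}$ disjoint caps of depth $\epsilon$, and a convex body has room for about $1/\epsilon$ layers of them. Our game makes the algorithm remove these caps one at a time. There are two difficulties. The game is far too small to list the caps, so it must generate them. And, since an approximate equilibrium may gain $\epsilon$ at every step, the game must correct errors before they refill the caps already removed.

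Set-valued iteration goes back to Abreu, Pearce and Stacchetti [2]; polytope versions appear in [3, 4]. The closest work is by Gan and Majumdar [5], who relax the incentive constraints and obtain a running time polynomial in $1/\epsilon$ for fixed $P$. They bound the number of iterations by counting grid points, which gives exponent $P$. Our upper bound sharpens that argument with the parallel-body idea of Dudley [6].

The hardness results of [5] concern exact incentive constraints or restricted classes of policies. We know of no earlier polynomial lower bound on the number of backups when the discount factor is fixed, policies are unrestricted, and incentives are relaxed. For comparison, finite-horizon two-player turn-taking games admit algorithms polynomial in $\log(1/\epsilon)$ [7], and the slow examples for value iteration in [8] are undiscounted.

## 2 STOCHASTIC GAMES AND BACKUPS

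We use the model of [1]. A game has $P$ players, finitely many states and joint actions, rewards $R(s,a)\in\mathbb R^P$, transition probabilities $\Pr(s'\mid s,a)$, and a discount factor $\gamma\in(0,1)$. Throughout, constants and $O(\cdot)$ terms depend only on $P$ and $\gamma$.

A history $h$ lists past states, recommended joint actions, and actual joint actions, and ends in the current state. A policy $\pi$ assigns a distribution over joint actions to every history. A moderator draws $a$ from $\pi(h)$ and privately recommends $a_p$ to player $p$. We write $V^\pi(h)$ for the vector of expected discounted rewards when everyone complies. We write $Q^\pi(h,a,a')$ for this vector when $a$ is recommended, $a'$ is played, and everyone complies afterwards. Replacing $a_p$ by $\alpha'$ gives the joint action $a_{p:\alpha'}$.

A *value-set function* $\mathbf V$ assigns a nonempty compact convex subset of $\mathbb R^P$ to each state. Given $\mathbf V$, let

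$$\mathbf Q(s,a)=R(s,a)+\gamma\sum_{s'}\Pr(s'\mid s,a)\mathbf V(s'),\qquad \underline Q_p(s,a)=\min_{q\in\mathbf Q(s,a)}q_p .$$

The backup $T(\mathbf V)(s)$ consists of all sums $\sum_a\omega(a)q_a$ in which $\omega$ is a distribution, $q_a\in\mathbf Q(s,a)$, and

$$\sum_{a:\,a_p=\alpha}\omega(a)\big[q_{a,p}-\underline Q_p(s,a_{p:\alpha'})\big]\ge0\qquad\text{for all }p,\alpha,\alpha'. \tag{1}$$

This set is compact and convex. It is nonempty, since we can fix the $q_a$ and let $\omega$ be a correlated equilibrium of the resulting one-shot game.

Let $R_{\max}$ be the largest absolute reward, and let each $\mathbf V_0(s)$ be the cube $\|v\|_\infty\le R_{\max}/(1-\gamma)$. The operator $T$ preserves inclusion, and $T(\mathbf V_0)\subseteq\mathbf V_0$ [1, Lemmas 1–2]. So the exact iterates $\mathbf V_k=T^k(\mathbf V_0)$ decrease.

A *conservative run* is a sequence of value-set functions with $\mathbf W_0\subseteq\mathbf V_0$ and $\mathbf W_{j+1}\subseteq T(\mathbf W_j)$. The exact iterates are one example. Another is the approximate algorithm of [1], which keeps only the extreme points in $K$ chosen directions.

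## 3 ACCURACY

Call $\pi$ an *$\epsilon$-equilibrium* if, for all $h,p,\alpha,\alpha'$,

$$\sum_{a:\,a_p=\alpha}\pi(h)(a)\big[Q^\pi_p(h,a,a_{p:\alpha'})-Q^\pi_p(h,a,a)\big]\le\epsilon\sum_{a:\,a_p=\alpha}\pi(h)(a). \tag{2}$$

For $\epsilon=0$ this is the definition of subgame-perfect correlated equilibrium in [1]. As in [5, 9], the error is measured at the moment of the deviation, however late it occurs. Call $\pi$ a *weak $\epsilon$-equilibrium* if (2) holds with right-hand side $\epsilon$. Our upper bound delivers the stronger notion, and our lower bound excludes even the weaker one.

**Theorem 1** *There is a constant $C$ with the following property. Let $\mathbf W_0,\dots,\mathbf W_k$, with $k\ge1$, be a conservative run in a game with $m$ states and rewards in $[-1,1]$. Put $\epsilon=C(m/k)^{2/(P+1)}$. Then for every $s$ and $v\in\mathbf W_k(s)$ there is an $\epsilon$-equilibrium $\pi$ with $\|V^\pi(\langle s\rangle)-v\|_\infty\le\epsilon$.*

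**Theorem 2** *Fix $P\ge2$ and $\gamma\in(0,1)$. There are constants $c_0,C>0$ with the following property. For every $\epsilon\in(0,c_0)$ and $m\ge C\log^3(1/\epsilon)$ there is a game with at most $m$ states, at most $C$ actions per player, deterministic transitions, and rewards in $[-1,1]$, together with a positive vector $u$ with $\|u\|_1=1$, such that*

$$\max_{v\in\mathbf V_k(s_{\rm start})}u\cdot v\ \ge\ u\cdot V^\pi(\langle s_{\rm start}\rangle)+c_0$$

*for every weak $\epsilon$-equilibrium $\pi$ and every*

$$k\le\frac{c_0\,m\,\epsilon^{-(P+1)/2}}{\log^{2P+5}(1/\epsilon)} .$$

Theorem 2 has three consequences. First, no bound on the number of backups can be polynomial in the number of states, the number of actions, and $\log(1/\epsilon)$, even for two players.

Second, no guarantee that is independent of the approximation scheme can improve the exponent in Theorem 1. The sets $\mathbf V_j(s)$ are polytopes, so finitely many directions expose all of their vertices for $j\le k$. With those directions, the approximate algorithm of [1] reproduces the exact run.

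Third, outer approximations do not help. Any sequence with $\mathbf W_0=\mathbf V_0$ and $\mathbf W_{j+1}\supseteq T(\mathbf W_j)$ contains the exact iterates, and so inherits the lower bound.

The next two sections build the game, and Appendix A proves both theorems.

## 4 GATES

Our game is a circuit whose gates are states and whose wires carry sets of value vectors. We allow rewards in $[-\Gamma,\Gamma]$ for a large constant $\Gamma$, and rescale at the end. To *stop* means to move to an absorbing state $\bot$ with zero rewards. We assume $\epsilon$ is small, and put $n=\lceil\log_2(1/\epsilon)\rceil$ and $d=P-1$.

### 4.1 Cells

We describe each state other than $\bot$ by a bounded number of *cells*. A cell $c$ either stops with reward $R(c)$, or continues to a state $s_c$ with reward zero. It also gives each player a label $\mathrm{lab}_p(c)\in\{0,1,2\}$. The intent is that the moderator draws a cell from a distribution $\omega$, and each player learns only her label.

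Each player has a bounded number of *audits*. An audit of player $p$ is a label $l$ together with a real function $\varphi$ on the cells with $\mathrm{lab}_p(c)=l$. If $q(c)$ is the value vector of cell $c$, the audit is meant to enforce

$$\sum_{c:\,\mathrm{lab}_p(c)=l}\omega(c)\,[q_p(c)-\varphi(c)]\ge0. \tag{3}$$

We implement this by secret sharing, using the manipulation-detection code of Cramer et al. [10]. Identify the cells with distinct elements of a fixed prime field $\mathbb F$ with $|\mathbb F|\ge8/(1-\gamma)$. An individual action consists of a *share* in $\mathbb F^3$, a label, and a *flag*. Flag $0$ means "obey," and flag $i>0$ calls the player's $i$th audit.

A joint action *encodes* $c$ if its shares sum to $(c,\xi,\xi^3+c\xi)$ for some $\xi\in\mathbb F$ and its labels are those of $c$. It is *good* if it encodes a cell and all flags are $0$; that cell is then executed.

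Every other joint action stops the game and pays $-\Gamma$ to every player, with one exception. If it encodes $c$, exactly one player has a nonzero flag, and this flag calls an audit $\varphi$ defined at $c$, then that player receives $\varphi(c)$ instead.

### 4.2 Relations

A *relation state* has input states $s_1,s_2$ and a bounded number of triples $(t_i^1,t_i^2,y_i)\in\mathbb R^{3P}$, with convex hull $\Pi$. It should deliver $y$ whenever $(t^1,t^2,y)\in\Pi$ and each $s_j$ can deliver $t^j$. Put

$$\beta=\gamma/6,\qquad\rho=\beta/(7P),\qquad\rho_0=1-(2P+2)\rho\ge1/2 .$$

The cells are as follows, for $j\in\{1,2\}$, players $p$, and triples $i$.

| Cell | Effect | Labels |
|---|---|---|
| $C_j$ | continue to $s_j$ | $j$ for everyone |
| $X_{jpi}$ | stop with reward $0$ | $j$ for player $p$, and $0$ for the others |
| $Y_i$ | stop with reward $\big(y_i-\rho\gamma(t^1_i+t^2_i)\big)/\rho_0$ | $0$ for everyone |

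Write $\mu_i=\omega(Y_i)/\rho_0$, $\tau_j=\omega(C_j)$, and $q(C_j)=\gamma v^j$. The audits enforce

$$\omega(X_{jpi})=\rho\mu_i, \tag{4}$$

$$\tau_jv^j_p-\sum_i\omega(X_{jpi})\,t^j_{i,p}\ \ge\ \kappa\,\Big|\tau_j-\sum_i\omega(X_{jpi})\Big|. \tag{5}$$

For (4) we use a player $p'\ne p$. Both cells have label $0$ for her, and all cells with that label stop. So any inequality $\sum_c f(c)\omega(c)\ge0$ on these cells is her audit $\varphi=R_{p'}-f$, and (4) is a pair of such inequalities.

For (5), player $p$ has two audits with label $j$, given by $\varphi(C_j)=\pm\gamma\kappa$ and $\varphi(X_{jpi})=\gamma(t^j_{i,p}\mp\kappa)$.

We fix the remaining constants in order. Let $B\ge8P$ bound the absolute values of the coordinates of all triples in Section 4.3. Put

$$G=24PB,\qquad\kappa=\big(1+1/(\rho\beta)\big)G .$$

Finally, let $\Gamma=G+6\Phi$, where $\Phi$ is a constant bound on all $|\varphi(c)|$. Every stopping cell will have $\|R(c)\|_\infty\le4B$, so $R_{\max}=\Gamma$.

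### 4.3 Heights

For $x\in\mathbb R^d$ and $\ell\in\mathbb R$, write $[x,\ell]=(x,\ \ell-|x|^2)\in\mathbb R^P$, where $|\cdot|$ is the Euclidean norm. We call $x$ the *site* of this vector and $\ell$ its *height*. With $u_x=(2x,1)$,

$$u_x\cdot[x',\ell]-|x|^2=\ell-|x-x'|^2. \tag{6}$$

We measure a state in two ways. State $s$ *offers* $y$ at time $k$ if some $v\in\mathbf V_k(s)$ has $v\ge y$ in every coordinate. It offers height $\ell$ at $x$ if it offers $[x,\ell]$. An offer remains valid at lower heights and at earlier times.

For the second measure, fix a weak $\epsilon$-equilibrium $\pi$. Let $E(s)$ be the set of values $V^\pi(h)$ over histories ending in $s$, and put

$$H_s(x)=\sup_{v\in E(s)}u_x\cdot v-|x|^2 .$$

Let $\mathcal X=[1,2]^d$ and $\mathcal B=[-8P,8P]^P$, and let $e_P$ be the last unit vector. An affine formula for $y$ denotes the relation state whose $\Pi$ is the graph of that formula over $t^1,t^2\in\mathcal B$. For a one-input formula we take $s_1=s_2$ and $t=(t^1+t^2)/2$.

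Each gate below comes with a *rule* for heights. Lemma 3 will show that the rule holds exactly for offers, and approximately for upper bounds on $H$.

- **Average**, $\mathrm{avg}(s_1,s_2)$, is $y=(t^1+t^2)/2$. Heights $\ell_1,\ell_2$ at $x$ give $(\ell_1+\ell_2)/2$ at $x$.

- **Raise**, $s+\lambda$ for $|\lambda|\le1$, is $y=t+\lambda e_P$. Height $\ell$ at $x$ gives $\ell+\lambda$ at $x$.

- **Move**, $\mathrm{move}_{\zeta,b}(s)$ for $\zeta\in\{1,2\}$ and $b\in[0,2]^d$, is the affine map $(x,z)\mapsto(\zeta x-b,\ \zeta^2z+2\zeta b\cdot x-|b|^2)$. Height $\ell$ at $x$ gives $\zeta^2\ell$ at $\zeta x-b$.

- **Probe**, $\mathrm{probe}_\lambda(s_1,s_2)$ for $\lambda\in\{2,4\}$, is $y=t^2+\lambda(u_{x^*}\cdot t^1-|x^*|^2)e_P$, where $x^*\in\mathcal X$ is fixed in Section 5.1. Heights $\ell_1$ at $x^*$ and $\ell_2$ at $x$ give $\lambda\ell_1+\ell_2$ at $x$.

- **Maximum**, $\max(s_1,s_2)$, applies $y=t/\gamma$ to an auxiliary state. That state has no audits and two cells, which continue to $s_1$ and $s_2$. Heights $\ell_1,\ell_2$ at $x$ give their maximum at $x$.

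- **Minimum**, $\min(s_1,s_2)$, is built recursively. Let $S_0$ be the relation $t^1=t^2=y\in\mathcal B$, and put
$$S_{i+1}(s_1,s_2)=S_i\big(S_i(s_1,s'),\,S_i(s_2,s')\big),\qquad s'=S_i(s_1,s_2).$$
The gate is $S_{\lceil\log_2n\rceil}$, which has $O(n^2)$ states. Heights $\ell_1,\ell_2$ at $x$ give their minimum at $x$.

We need the recursion because $S_0$ lets part of the larger input leak into its output. The recursion removes the leak in the way that majority gates remove noise in von Neumann's construction [11].

We also use $\mathrm{const}(Z)$ for a polytope $Z\subseteq\mathcal B$ with boundedly many vertices. This state has no audits, and one stopping cell paying each vertex of $Z$. In states without audits, all labels are $0$.

## 5 A SLOW GAME

### 5.1 The sites

Let $\Delta=2^{-r}$ be the power of two in $[n^4\epsilon,2n^4\epsilon)$, and put $M=1/(2\sqrt\Delta)$. For small $\epsilon$ we have $2\le r\le n$. Let $M_i$ be the largest power of the $i$th odd prime that is at most $M$. Our grid is

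$$\Lambda=\{(1+j_1/M_1,\dots,1+j_d/M_d)\ :\ j_i\in\{0,\dots,M_i-1\}\}\subset\mathcal X .$$

Doubling each $j_i$ modulo $M_i$ permutes $\Lambda$. Let $x_0$ be the site with all $j_i=1$, and let $x_0,x_1,\dots,x_{N-1}$ be its orbit. Lemma 4 shows that this orbit contains a constant fraction of $\Lambda$. The probe site is $x^*=x_{N-1}$.

We first build a state, comb, with height $0$ on $\Lambda$ and lower heights elsewhere. Start with $\mathrm{const}(\{[x^{\max},0]\})$, where $x^{\max}$ has all $j_i=M_i-1$. For each $i$, take the integers $1,2,\dots,2^{e-1},M_i-2^e$, where $e=\lfloor\log_2M_i\rfloor$. Their subset sums are exactly $0,\dots,M_i-1$. For each such integer $j$, let $b$ be $j/M_i$ times the $i$th unit vector, and replace the current state $s$ by $\max(s,\mathrm{move}_{1,b}(s))$. The last state is comb.

We also need a copy of comb with one tooth lowered:

$$\mathrm{mark}=\min\Big(\mathrm{comb},\ \mathrm{const}\big(\{v\in\mathcal B: u_{x_0}\cdot v-|x_0|^2\le-2\Delta\}\big)\Big).$$

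### 5.2 The clocks

The game has $J$ *clocks*. Clock $j$ is the following loop through a state $w_j$:

$$\begin{aligned}
\mathrm{step}&=\max_{b\in\{1,2\}^d}\mathrm{move}_{2,b}\big(\mathrm{avg}(w_j,\mathrm{comb})\big)\\
\mathrm{cap}&=\mathrm{probe}_2(w_j,\mathrm{mark})\\
\mathrm{hold}&=\mathrm{probe}_4(w_{j-1},\mathrm{comb})\\
\mathrm{hi}_0&=\min\big(\mathrm{comb}+1,\ \max(\mathrm{hold},\min(\mathrm{step},\mathrm{cap}))\big)\\
\mathrm{lo}_0&=\mathrm{comb}\\
\mathrm{hi}_{i+1}&=\min(\mathrm{hi}_i,\ \mathrm{lo}_i+2^{-i})\qquad(0\le i\le r)\\
\mathrm{lo}_{i+1}&=\max(\mathrm{lo}_i,\ \mathrm{hi}_i-2^{-i})\qquad(0\le i\le r)\\
w_j&=\mathrm{lo}_{r+1}.
\end{aligned}$$

The maximum over $b$ is a tree of two-input gates. In clock 1 we omit hold and the maximum that uses it. The start state is $w_J$, and there are $O(Jn^3)$ states in all.

Here is what the parts do. The state step doubles heights and passes them one place along the orbit. The state cap lowers the height as it passes $x_0$. It also lowers the whole surface once this change has reached $x_{N-1}$. The state hold keeps a clock from running until the previous clock has run halfway down.

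The hi and lo states halve the heights again and correct errors. They fold the real line repeatedly, as in Telgarsky's sawtooth construction [12], but use only monotone operations. If we start their rules from the numbers $2z$ and $0$, with $z\in[0,1]$, then

$$\mathrm{hi}_i=z+\mathrm{dist}(z,2^{1-i}\mathbb Z),\qquad\mathrm{lo}_i=z-\mathrm{dist}(z,2^{1-i}\mathbb Z). \tag{7}$$

This follows by induction, since step $i$ replaces the distance $t$ by $\min(t,2^{-i}-t)$. The output is therefore $z-\mathrm{dist}(z,\Delta\mathbb Z)$, which equals $\ell$ whenever $\ell\in\Delta\mathbb Z$ and $\ell\le z\le\ell+\Delta/2$.

## 6 CONCLUSION

For fixed $P\ge2$ and $\gamma$, small $\epsilon$, and $m\ge C\log^3(1/\epsilon)$, the worst-case number of backups needed to make every stored vector $\epsilon$-accurate is $m\,\epsilon^{-(P+1)/2}$, up to logarithmic factors.

Our hard game depends on $\epsilon$, so we do not determine the asymptotic rate within one fixed game. The lower bound concerns the vectors that backups retain; it is not a hardness result for finding a single equilibrium. Nor does it cover the approximate algorithm with few directions, which may discard false equilibria early along with true ones.

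## A Proofs

The argument has four parts.

**Volume** Some step of any conservative run is nearly a fixed point. This gives Theorem 1.

**Simulation** The gates follow their rules.

**Survival** The exact iterates offer height $1/4$ for a long time.

**Collapse** Every weak $\epsilon$-equilibrium has height at most $o(1)$ at the start state. Together with survival, this gives Theorem 2.

### A.1 Volume

PROOF OF THEOREM 1: Let $\mathbf U_j(s)$ be the convex hull of $\mathbf W_j(s)\cup\dots\cup\mathbf W_k(s)$. These sets decrease with $j$. Since $T$ preserves inclusion and has convex values, $\mathbf U_{j+1}\subseteq T(\mathbf U_j)$ for $j<k$. Let $\delta_j$ be the largest Euclidean distance from a point of some $\mathbf U_j(s)$ to $\mathbf U_{j+1}(s)$.

Let $D$ be the centered ball of radius $\varrho=2\sqrt P/(1-\gamma)$, so that $\delta_j\le\varrho$. Consider

$$\Psi_j=\sum_s\mathrm{vol}(\mathbf U_j(s)+D)=O(m).$$

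Suppose $v\in\mathbf U_j(s)$ attains $\delta_j>0$. Let $e$ be the unit vector pointing to $v$ from its nearest point in $\mathbf U_{j+1}(s)$. Then $\mathbf U_{j+1}(s)+D$ lies in the halfspace $\{y: e\cdot y\le e\cdot v-\delta_j+\varrho\}$.

The ball $v+D$ has a cap of height $\delta_j$ outside this halfspace. The cap contains a cone of height $\delta_j$ and base radius $\sqrt{\varrho\delta_j}$. So $\Psi_j-\Psi_{j+1}=\Omega(\delta_j^{(P+1)/2})$, and some $j<k$ has $\delta_j=O((m/k)^{2/(P+1)})$. Fix this $j$.

Our policy keeps a target in $\mathbf U_{j+1}(s)$, a set which contains $\mathbf W_k(s)$. It writes the target as an element of $T(\mathbf U_j)(s)$ and recommends according to the corresponding $\omega$. It then plans a continuation vector in $\mathbf U_j(s')$:

- after compliance, the vector given by the decomposition of $q_a$;
- after a deviation by player $p$ alone, a vector minimizing coordinate $p$;
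- otherwise, any vector.

The next target is the point of $\mathbf U_{j+1}(s')$ nearest to the planned vector.

Let $\chi$ be the supremum over histories of the max-norm distance between the target and the true value. It is finite and satisfies $\chi\le\gamma(\chi+\delta_j)$, so $\chi\le\gamma\delta_j/(1-\gamma)$. Each $Q$-value in (2) is then within $\gamma(\chi+\delta_j)\le\gamma\delta_j/(1-\gamma)$ of the corresponding quantity in (1). So (2) holds with $\epsilon=2\gamma\delta_j/(1-\gamma)$. □

### A.2 Simulation

From now on we work in the game of Section 5, and $\pi$ is any weak $\epsilon$-equilibrium.

**Lemma 1** *Let $s\ne\bot$.*

*(a) Let $\omega$ be a distribution on the cells of $s$. Let $q(c)=R(c)$ for stopping cells, and $q(c)\in\gamma\mathbf V_k(s_c)$ for continuing cells. Suppose that all coordinates of $q(c)$ are at least $-4B$ when $\omega(c)>0$, and that (3) holds for every audit. Then $\sum_c\omega(c)q(c)\in\mathbf V_{k+1}(s)$.*

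*(b) Let $h$ end in $s$. There are weights $\omega(c)\ge0$ with total $g\le1$, and vectors $q(c)=R(c)$ for stopping cells and $q(c)\in\gamma\,\mathrm{conv}\,E(s_c)$ for continuing cells, such that (3) holds up to $O(\epsilon)$ for every audit. For all $u\in[1,6]^P$,*

$$u\cdot V^\pi(h)\le\sum_c\omega(c)\,u\cdot q(c)-(1-g)G\qquad\text{and}\qquad u\cdot V^\pi(h)\le G .$$

PROOF: (a) By induction, $0\in\mathbf V_k(\bot)$. So $\mathbf Q(s,a)$ contains $R(s,a)$ whenever $a$ stops the game, and in that case $\underline Q_p(s,a)\le R_p(s,a)$.

Draw $c$ from $\omega$, and draw $\xi$ uniformly and independently. Recommend uniformly random shares summing to $(c,\xi,\xi^3+c\xi)$, with the labels of $c$ and flags $0$. Since $P\ge2$, each player's share is independent of $(c,\xi)$. Compliance is worth at least $-4B\ge-\Gamma/2$.

A deviation that keeps the share either pays $-\Gamma$, or keeps the label and calls an audit for that label. The latter is unprofitable by (3).

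A deviation that adds $(o_1,o_2,o_3)\ne0$ to the share can encode a cell only if

$$3o_2\xi^2+(3o_2^2+o_1)\xi+o_2^3+(c+o_1)o_2-o_3=0 .$$

For each $c$ this is a nonzero polynomial in $\xi$. It therefore vanishes with probability at most $2/|\mathbb F|\le(1-\gamma)/4$. No $\underline Q_p$ exceeds $\Gamma/(1-\gamma)$, so the deviation is worth at most $\Gamma/4-3\Gamma/4=-\Gamma/2$. This verifies (1).

(b) Let $\omega(c)$ be the probability under $\pi(h)$ of a good joint action encoding $c$. Let $q(c)$ be the conditional mean of $Q^\pi(h,a,a)$ on that event, or any admissible vector if $\omega(c)=0$.

Fix an audit of player $p$, with label $l$. Consider a recommendation to $p$ with label $l$ and flag $0$, and the deviation that changes only the flag, to call this audit. If the recommended joint action is good, the deviation pays $\varphi(c)$. If not, both compliance and deviation pay $-\Gamma$. Summing the weak form of (2) over the $|\mathbb F|^3$ shares gives (3) up to $|\mathbb F|^3\epsilon$.

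A joint action that is not good has $u\cdot R(s,a)\le6\Phi-\Gamma=-G$. This gives the first inequality. For the second, every play has at most one nonzero reward vector, and every stopping cell has $u\cdot R(c)\le24PB=G$. □

**Lemma 2** *Let $s$ be a relation state.*

*(a) If $(t^1,t^2,y)\in\Pi$ and each $s_j$ offers $t^j$ at time $k$, then $s$ offers $y$ at time $k+1$.*

*(b) Let $u,u^1,u^2\in[1,6]^P$, let $\beta_1,\beta_2\in[\beta,1/\beta]$, and let $\eta,\eta_1,\eta_2\ge-G$. Suppose that $u^j\cdot v\le\eta_j$ on $E(s_j)$, and that*

$$u\cdot y+\sum_j\beta_j(\eta_j-u^j\cdot t^j)\le\eta\qquad\text{on }\Pi. \tag{8}$$

*Then $u\cdot v\le\eta+O(\epsilon)$ on $E(s)$.*

PROOF: (a) Write $(t^1,t^2,y)$ as a convex combination of the triples, with weights $\mu_i$. Put $\omega(C_j)=\rho$, $\omega(X_{jpi})=\rho\mu_i$, and $\omega(Y_i)=\rho_0\mu_i$. Choose $v^j\in\mathbf V_k(s_j)$ with $v^j\ge t^j$. Then (4) and (5) hold. By Lemma 1(a), $\mathbf V_{k+1}(s)$ contains

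$$y+\rho\gamma\sum_j(v^j-t^j)\ge y .$$

(b) By the last inequality of Lemma 1, the claim is trivial if $\eta>G$, and we may replace $\eta_j$ by $\min(\eta_j,G)$. So assume $|\eta|,|\eta_j|\le G$. Apply Lemma 1(b) to a history $h$ ending in $s$, and define

$$\bar\mu=\sum_i\mu_i,\qquad\bar t^j=\sum_i\mu_it_i^j,\qquad\bar y=\sum_i\mu_iy_i,$$

$$f_j=\tau_j-\rho\bar\mu,\qquad\sigma^j=\tau_jv^j-\rho\bar t^j .$$

Directly from the rewards, $\sum_c\omega(c)q(c)=\bar y+\gamma(\sigma^1+\sigma^2)$. Since (4) and (5) hold up to $O(\epsilon)$,

$$g=\bar\mu+f_1+f_2+O(\epsilon),\qquad\sigma^j_p\ge\kappa|f_j|-O(\epsilon). \tag{9}$$

Summing (8) with weights $\mu_i$ gives

$$u\cdot\bar y\le\bar\mu\eta-\sum_j\beta_j(\bar\mu\eta_j-u^j\cdot\bar t^j).$$

Also,

$$\rho(\bar\mu\eta_j-u^j\cdot\bar t^j)=\tau_j(\eta_j-u^j\cdot v^j)-f_j\eta_j+u^j\cdot\sigma^j\ \ge\ u^j\cdot\sigma^j-G|f_j| .$$

Substitute these into Lemma 1(b). Using $-(1-g)G\le(1-g)\eta$ and the first part of (9), we get

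$$u\cdot V^\pi(h)\le\eta+\sum_j\Big[\big(1+\beta_j/\rho\big)G|f_j|-\big(\beta_ju^j/\rho-\gamma u\big)\cdot\sigma^j\Big]+O(\epsilon).$$

Every coordinate of $\beta_ju^j/\rho-\gamma u$ lies between $1$ and a constant, and $(1+\beta_j/\rho)G\le\kappa$. By the second part of (9), each bracket is at most $O(\epsilon)$. □

**Lemma 3** *Consider any of the six gates of Section 4.3, and an instance of its rule.*

*(a) Suppose that the input sites lie in $\mathcal X$ and the input heights in $[-2,2]$. If the inputs offer these heights at time $k$, then the gate offers the output height at time $k+1$. For a maximum gate, an offer by either input alone is passed on.*

*(b) Suppose that all sites lie in $[1,3]^d$ and all heights are at least $-4P$. If the input heights are upper bounds for $H$ at the input sites, then the output height plus $O(\epsilon)$ is an upper bound for $H$ at the output site. For a minimum gate the error is $O(n^2\epsilon)$.*

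*Also, $\mathrm{const}(Z)$ offers every point of $Z$ at all times. For $x\in[1,3]^d$ it satisfies $H(x)\le\max_{v\in Z}u_x\cdot v-|x|^2$.*

PROOF: The claims about $\mathrm{const}(Z)$ follow from Lemma 1, since $u_x\cdot v\ge-G$ on $\mathcal B$.

(a) All input vectors lie in $\mathcal B$, so we can apply Lemma 2(a). For the auxiliary state of a maximum gate we apply Lemma 1(a). In a minimum gate both inputs offer the lower height, and each copy of $S_0$ passes it on. An offer at time $k+1$ is also an offer at time $k$, so these steps can be composed.

(b) Let $x^1,x^2$ be the input sites and $x$ the output site. For average, raise, move, and probe, the definitions and (6) give an identity on $\Pi$ of the form

$$u_x\cdot y-|x|^2=\lambda_0+\sum_j\beta_j\big(u_{x^j}\cdot t^j-|x^j|^2\big),$$

where the rule's output is $\lambda_0+\sum_j\beta_j\ell_j$. The multipliers are $(\frac12,\frac12)$ for average and raise, $(\zeta^2/2,\zeta^2/2)$ for move, and $(\lambda,1)$ for probe. Lemma 2(b) now applies with $\eta_j=\ell_j+|x^j|^2$.

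For a maximum gate, Lemma 1(b) gives $u_x\cdot v\le\gamma\max(\eta_1,\eta_2)$ at the auxiliary state. We then apply Lemma 2(b) with both multipliers equal to $1/(2\gamma)$.

For a minimum gate, say that $S_i$ has *leak* $\theta$ and *error* $\nu$ if it turns any two bounds $\ell$ and $\ell+L$, with $L\ge0$ and in either order, into the bound $\ell+\theta L+\nu$. For $S_0$, the identity above holds with $\lambda_0=0$ whenever $\beta_1+\beta_2=1$. Putting weight $5/6$ on the smaller bound gives leak $1/6$ and error $O(\epsilon)$.

In $S_{i+1}$, the state $s'$ has bound $\ell+\theta L+\nu$. The next two states have bounds $\ell+\theta^2L+2\nu$ and $\ell+(2\theta-\theta^2)L+2\nu$. The output therefore has bound

$$\ell+(3\theta^2-2\theta^3)L+3\nu .$$

By induction, $S_i$ has leak at most $2^{-2^i}/3$ and error $O(3^i\epsilon)$. For $i=\lceil\log_2n\rceil$ these are at most $\epsilon$ and $O(n^2\epsilon)$. Finally, $H\le G$ by Lemma 1, so we may assume $L=O(1)$. □

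Every bound to which we apply Lemma 3(b) below is at least $-4d$. When we bound only one input of a minimum gate, we use the bound $G$ for the other.

### A.3 Survival

**Lemma 4** *The orbit has length $N=\Omega(M^d)$. At all times, comb offers height $0$ on $\Lambda$, and mark offers height $-2\Delta$ at $x_0$ and height $0$ on the rest of $\Lambda$.*

PROOF: Let $M_i$ be a power of the odd prime $\mathfrak p$. We have $M_i\mid2^N-1$, and hence $M_i\mid2^{(\mathfrak p-1)N}-1$. By the lifting-the-exponent identity,

$$\mathrm{ord}_{\mathfrak p}\big(2^{(\mathfrak p-1)N}-1\big)=\mathrm{ord}_{\mathfrak p}\big(2^{\mathfrak p-1}-1\big)+\mathrm{ord}_{\mathfrak p}(N),$$

where $\mathrm{ord}_{\mathfrak p}$ is the $\mathfrak p$-adic valuation. So $N$ is divisible by a power of $\mathfrak p$ of size $\Omega(M_i)=\Omega(M)$. The $d$ primes are distinct, which gives the first claim.

The offers follow from Lemma 3(a). For mark we also use (6): every $x\in\Lambda$ other than $x_0$ has $|x-x_0|^2\ge M^{-2}=4\Delta$, so $[x,0]$ lies in the constant polytope. □

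**Lemma 5** *Let $k_0=N/(4\Delta)$. At every time $k\le jk_0$, state $w_j$ offers height $1/4$ at each $x_i$.*

PROOF: For $0\le i<N$ and $0\le t\le k_0$, put

$$L_t(i)=\tfrac12-\Delta\lceil(t-i)/N\rceil .$$

These numbers are multiples of $\Delta$ in $[\frac14,\frac12]$, and they are nondecreasing in $i$. They satisfy $L_0(i)=\frac12$ and

$$L_{t+1}(0)=L_t(N-1)-\Delta,\qquad L_{t+1}(i)=L_t(i-1)\quad(i\ge1). \tag{10}$$

We claim that at time $k\le jk_0$, state $w_j$ offers height $L_t(i)$ at $x_i$, where $t=\max(0,k-(j-1)k_0)$. We use induction on $j$ and then on $k$. At $k=0$ the initial cube contains all of these vectors.

Suppose $k<(j-1)k_0$. Then $w_{j-1}$ offers height $1/4$ at $x^*$ at time $k$. So hold, and hence $\mathrm{hi}_0$, offers height $1$ on $\Lambda$. By Lemma 3(a) and (7), $w_j$ offers height $1/2$ there at time $k+1$.

Suppose instead that $(j-1)k_0\le k<jk_0$. Reading indices modulo $N$, we have $x_i=2x_{i-1}-b$ for some $b\in\{1,2\}^d$. So step offers $2L_t(i-1)$ at $x_i$. The state cap offers $2L_t(N-1)-2\Delta$ at $x_0$, and $2L_t(N-1)$ at the other sites of the orbit. By (10), the smaller of the two offers at $x_i$ is $2L_{t+1}(i)\le1$, and $\mathrm{hi}_0$ offers it too. By Lemma 3(a) and (7), $w_j$ offers $L_{t+1}(i)$ at time $k+1$. □

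### A.4 Collapse

**Lemma 6** *There is a constant $C_1$ such that, with $\delta=C_1n^3\epsilon$, the following hold for every $x\in\mathcal X$.*

*(a) $H_{\rm comb}(x)\le-\mathrm{dist}(x,\Lambda)^2+\delta$. Also, $H_{\rm mark}(x)\le\delta$ and $H_{\rm mark}(x_0)\le-2\Delta+\delta$.*

*(b) In any clock $j$, if $\ell\in\Delta\mathbb Z\cap[0,\frac12]$ and $H_{\mathrm{hi}_0}(x)\le2\ell+\Delta$, then $H_{w_j}(x)\le\ell+\delta$.*

PROOF: (a) Trace $x$ backwards through the $O(n)$ stages of comb. The sites reached have the form $x+b$, where $b$ is a subset sum of the offsets, so they lie in $[1,3]^d$. At such a site the initial constant state has bound $-|x+b-x^{\max}|^2$. Each stage takes a maximum and adds $O(\epsilon)$, and the points $x^{\max}-b$ range over $\Lambda$. So $H_{\rm comb}(x)\le-\mathrm{dist}(x,\Lambda)^2+O(n\epsilon)$. One further minimum gate gives the bounds for mark.

(b) Put $z=\ell+\Delta/2\le1$. At $x$, the states $\mathrm{hi}_0$ and $\mathrm{lo}_0$ have bounds $2z$ and $O(n\epsilon)$. The rules for hi and lo are monotone and commute with adding a common constant to both inputs. Each of the $r+1$ stages adds error $O(n^2\epsilon)$. By (7),

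$$H_{w_j}(x)\le z-\mathrm{dist}(z,\Delta\mathbb Z)+O(n^3\epsilon)=\ell+O(n^3\epsilon).\qquad\square$$

Since $\Delta\ge n^4\epsilon$, we have $\delta/\Delta\to0$ as $\epsilon\to0$. So Lemma 6(b) resets any error of size $O(\delta)$ to $\delta$. This is why errors do not accumulate in the next proof.

**Lemma 7** *For small $\epsilon$, every clock has $H_{w_j}\le\delta$ on $\mathcal X$.*

PROOF: We use induction on $j$. If $j>1$, the claim for $j-1$ gives $H_{\rm hold}\le O(\delta)$ on $\mathcal X$. For every $j$, Lemmas 3(b) and 6(b) then give the following fact.

(∗) *Let $\ell'\in\Delta\mathbb Z\cap[0,\frac12]$ and $x\in\mathcal X$. If $H_{\rm step}(x)$ or $H_{\rm cap}(x)$ is at most $2\ell'+O(\delta)$, then $H_{w_j}(x)\le\ell'+\delta$.*

The input $\mathrm{comb}+1$ gives $H_{\mathrm{hi}_0}\le1+O(\delta)$, so $H_{w_j}\le\frac12+\delta$ on $\mathcal X$. Now suppose that $H_{w_j}\le\ell+\delta$ on $\mathcal X$, for some $\ell\in\Delta\mathbb Z\cap[\Delta,\frac12]$. It suffices to prove the same bound with $\ell'=\ell-\Delta$ in place of $\ell$.

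First, the lowered tooth of mark gives $H_{\rm cap}(x_0)\le2\ell-2\Delta+O(\delta)$. By (∗), $H_{w_j}(x_0)\le\ell'+\delta$.

Next, suppose $H_{w_j}(x_{i-1})\le\ell'+\delta$, where $1\le i<N$. To bound step at $x_i$, we examine the sites $(x_i+b)/2\in\mathcal X$ for $b\in\{1,2\}^d$. Since $M_1,\dots,M_d$ are odd, exactly one of these sites lies in $\Lambda$, namely $x_{i-1}$. Its branch has bound $2\ell'+O(\delta)$.

Each of the other sites has a coordinate that is off the grid by half a grid spacing. Its squared distance from $\Lambda$ is therefore at least $1/(4M^2)=\Delta$. By Lemma 6(a), its branch has bound

$$4\cdot\tfrac12(\ell-\Delta)+O(\delta)=2\ell'+O(\delta).$$

So $H_{\rm step}(x_i)\le2\ell'+O(\delta)$, and (∗) gives $H_{w_j}(x_i)\le\ell'+\delta$.

By induction this bound reaches $x_{N-1}=x^*$. Then $H_{\rm cap}\le2\ell'+O(\delta)$ on all of $\mathcal X$, and (∗) completes the step. □

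PROOF OF THEOREM 2: If $m\ge Cn^3$ for a large enough constant $C$, we can fit $J=\Omega(m/n^3)$ clocks into $m$ states. By Lemma 4,

$$Jk_0=\Omega\Big(\frac m{n^3}\cdot\frac{M^d}\Delta\Big)=\Omega\Big(\frac m{n^3}\,\Delta^{-(P+1)/2}\Big)=\Omega\Big(\frac{m\,\epsilon^{-(P+1)/2}}{n^{2P+5}}\Big).$$

For $k\le Jk_0$, Lemma 5 gives a vector $v\in\mathbf V_k(w_J)$ with $v\ge[x_0,\frac14]$. Since $u_{x_0}$ is positive, $u_{x_0}\cdot v\ge|x_0|^2+\frac14$. By Lemma 7, for small $\epsilon$ every weak $\epsilon$-equilibrium has

$$u_{x_0}\cdot V^\pi(\langle w_J\rangle)\le|x_0|^2+\tfrac18 .$$

With $u=u_{x_0}/\|u_{x_0}\|_1$, the gap is at least $1/(32P)$.

Finally, carry out the construction with $\Gamma\epsilon$ in place of $\epsilon$, and divide all rewards by $\Gamma$. This divides the sets $\mathbf V_k$, the values of policies, and the gains from deviations by $\Gamma$. The rewards now lie in $[-1,1]$, and the gap is at least $1/(32P\Gamma)$. □
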